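\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\def\nh{\noindent\hangindent=1 true cm \hangafter=1}
\def\cL{{\cal L}}

\begin{document}
\title{The space-clamped Hodgkin-Huxley system with unrestricted Ornstein-Uhlenbeck conductances: inhibition of spiking by strong noise in one input and divergence of the moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Hodgkin-Huxley neuron whose excitatory and inhibitory conductances are Ornstein-Uhlenbeck processes, which may become negative. In simulations the firing rate passes through a minimum and then rises as the noise amplitude $\sigma$ grows. We prove that in the long run strong noise inhibits spiking again. With standard parameters, no applied current and noise in exactly one conductance, the long-run rate of spikes, counted as threshold passages, lies between two positive multiples of $\sigma^{-5/6}(\log\sigma)^{-1/6}$ for large $\sigma$.

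We also determine when the moments of the voltage remain bounded. If both conductances are noisy, the stationary voltage has asymptotically exact power tails with two different, explicit exponents, and moments of higher order grow exponentially at explicit rates. With inhibitory noise alone (no applied current, and no equilibrium at the inhibitory reversal potential), the heavier tail is present if and only if the fully activated potassium current can carry the voltage past that potential.
\end{abstract}

\tableofcontents

\section{Introduction}
Destexhe et al.\ (2001) showed that background synaptic activity in neocortical cells can be imitated by two fluctuating conductances, each an Ornstein-Uhlenbeck process (OUP). When input of this kind drives the Hodgkin-Huxley (1952) (HH) system near the onset of repetitive firing, weak noise reduces the firing rate and stronger noise restores it (Tuckwell et al., 2009). Tuckwell and Ditlevsen (2016), hereafter TD, found such a minimum with noise in the inhibitory conductance alone. They also derived 27 differential equations for the approximate first and second order moments.

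TD noted that an OUP conductance can be negative and treated this as a small defect. It bears, however, on both parts of their study. Does the firing rate continue to rise beyond the range of their Figure 5? And do the exact moments stay bounded in time?

For linear models much is known about the second question. Lindner and Longtin (2006) found the condition for a finite mean in a passive membrane with OUP conductances, and the conditions for all moments in the white noise limit. Majda and Tong (2019) found the critical order of the moments for a linear equation with OUP damping. Exact power tails for random recursions go back to Kesten (1973) and Goldie (1991), and Alsmeyer et al.\ (2023) obtained unequal left and right exponents for iterations of independent, asymptotically linear maps of the line. These results do not cover the HH system, whose damping depends on the history of the voltage through the gating variables. H\"opfner et al.\ (2016) studied the ergodic properties of that system with additive input. We know of no previous result on the first question.

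The present article answers the first question, for noise in one input, in Section 3. The firing rate returns to zero, with an exponent inherited from the persistence probability of integrated Brownian motion. The second question is answered in Section 4, where the tails are found up to asymptotic equivalence.

\section{The HH equations with unrestricted conductances}
\subsection{Description of model}
With the membrane area absorbed into the conductances, the depolarization $V$ satisfies
\begin{align}
C\frac{dV}{dt}={}&\mu+\bar g_Kn^4(V_K-V)+\bar g_{Na}m^3h(V_{Na}-V)+g_L(V_L-V)\notag\\
&+g_e(V_E-V)+g_i(V_I-V).\label{hh}
\end{align}
The gates take values in $[0,1]$ and obey $dn/dt=\alpha_n(V)(1-n)-\beta_n(V)n$, and likewise for $m$ and $h$, with the classical coefficients listed in the Appendix. For $j=e,i$,
\[
g_j=\bar g_j+\xi_j,\qquad d\xi_j=-\frac{\xi_j}{\tau_j}\,dt+\sigma_j\,dW_j ,
\]
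where $W_e,W_i$ are independent standard Wiener processes. At least one $\sigma_j$ is positive. If $\sigma_j=0$ we put $\xi_j\equiv0$ and remove it from the state ${\bf X}=(V,n,m,h,\xi)$.

We assume throughout that $C,\bar g_K,\bar g_{Na},g_L,\tau_e,\tau_i>0$, that $\bar g_e,\bar g_i\ge0$ and that $V_I<V_E$. When only one conductance is noisy we denote its reversal potential by $V_S$ and assume also that
\begin{equation}\label{order}
\mu=0,\qquad \max(V_K,V_I)<V_L<\min(V_E,V_{Na}),
\end{equation}
and that the noise-free system has no equilibrium with $V=V_S$. All of this holds for the {\it standard parameters} given in the Appendix, in which the $\bar g_j$ and $\tau_j$ are left arbitrary.

The letters $c,K$ denote positive constants which may change from line to line. Put
\[
a_-=\frac{g_L+\bar g_e+\bar g_i}{C},\qquad a_+=a_-+\frac{\bar g_K}{C},\qquad
\gamma=a_-+\frac{\bar g_Kn^4+\bar g_{Na}m^3h}{C},
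\]
\[
\zeta=\frac{\xi_e+\xi_i}{C},\qquad \eta=\frac{\tau_e\xi_e+\tau_i\xi_i}{C},\qquad
D=\frac{\sigma_e^2\tau_e^2+\sigma_i^2\tau_i^2}{2C^2}.
\]
Then, with $\cL$ the generator of ${\bf X}$ and $|b|\le K(1+|\xi|)$,
\begin{equation}\label{lin}
\frac{dV}{dt}=-(\gamma+\zeta)V+b,\qquad \cL e^{-p\eta}=(p\zeta+Dp^2)e^{-p\eta}.
\end{equation}
By Gronwall's inequality solutions exist for all time, and the maximum of $|V|$ over a bounded interval has moments of all orders. This justifies taking expectations in It\^o's formula below.

When only one conductance is noisy, let $w=V-V_I$ if it is the inhibitory one and $w=V_E-V$ if it is the excitatory one. Writing $\sigma=\sigma_j/C$, $\tau=\tau_j$ and $u=-\xi_j/\sigma_j$ for that conductance, we have
\begin{equation}\label{w}
\frac{dw}{dt}=(\sigma u-\gamma)w+J(n,m,h),\qquad du=-\frac u\tau\,dt+dW .
\end{equation}
Here $CJ$ is the right side of Equ.~(\ref{hh}) at $V=V_S$, with its sign reversed in the excitatory case. There is a constant $A$, independent of $\sigma$, such that $a_-\le\gamma\le A$ and $|J|\le A$.

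\subsection{Voltage clamping and the stationary distribution}
The variables $V,n,m,h$ depend continuously on the path of $\xi$ in $L^1[0,T]$. An OUP stays close to any given continuous path with the same starting point with positive probability. Hence any values of $V,n,m,h$ that can be reached at time $T$ with a piecewise continuous $\xi$ are reached approximately with positive probability, and with $\xi(T)$ as near 0 as we please.

By solving Equ.~(\ref{hh}) for $\xi$ we can make $V$ follow any continuous piecewise linear path, provided that it avoids $V_S$ if there is only one noise. We call this clamping. A clamp at a very negative voltage brings $(n,m,h)$ near $(0,0,1)$, and one at a very positive voltage brings it near $(1,1,0)$. A fast ramp hardly changes the gates. Thus $w=0$ can be crossed in the direction of the sign of $J$, by ramping to a point near $V_S$ and then setting $\xi=0$.

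\begin{lemma}\label{erg}
The process has a unique stationary distribution $\pi$. From every initial state the law of ${\bf X}(t)$ converges to $\pi$ in total variation.
\end{lemma}

\begin{proof}
As in H\"opfner et al.\ (2016), we combine control, H\"ormander's condition and a Lyapunov function. Let $x^*$ be the state with $V=(V_I+V_E)/2$, the corresponding steady state gates, and $\xi=0$.

With one noise, Equ.~(\ref{order}) gives $J>0$ at whichever of $(0,0,1)$ and $(1,1,0)$ is obtained by clamping in $w<0$. So $w>0$ can be reached from $w<0$ in a bounded time. A noise-free trajectory starting at $w=0$ leaves it at once. Otherwise, by analyticity, it would stay there and tend to an equilibrium with $V=V_S$. With either one or two noises, a final clamp at $(V_I+V_E)/2$ shows that for each neighborhood $O$ of $x^*$ there is a $T$ such that $P_x({\bf X}(T)\in O)>0$ for all $x$. This probability is lower semicontinuous in $x$, so it is bounded below on compact sets.

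Let $f$ be the drift. The bracket of $f$ with a noise field $\partial_{\xi_j}$ supplies the field $\partial_V$ near $x^*$, and further brackets supply all the $\partial_V^kf$. For $k\ge2$ these have only gating components. Suppose they did not span the three gating directions at $x^*$. By analyticity a nontrivial combination of the three gating drifts, with the gates fixed, would then be affine in $V$. This is impossible, because as $V\to-\infty$ these drifts are asymptotic to nonzero multiples of $e^{-V/80}$, $e^{-V/18}$ and $e^{-V/20}$. So the parabolic H\"ormander condition holds in a ball about $x^*$, and the process killed on leaving the ball has a jointly continuous transition density (Ichihara and Kunita, 1974). Together with the previous paragraph, this gives a time at which the transition probabilities from any compact set dominate a common nonzero measure.

Finally let $U=e^{-p\eta}(1+V^2)^{p/2}+e^{\epsilon|\xi|^2}$, where $0<p<\min(1,a_-/D)$ and $\epsilon>0$ is small. By Equ.~(\ref{lin}), $\cL$ applied to the first term is at most $p(Dp-a_-)$ times that term plus $Ke^{K|\xi|}$. Hence $\cL U\le-cU+K$, and $U$ has compact sublevel sets. These drift and minorization conditions are the hypotheses of Harris' theorem (Hairer and Mattingly, 2011), which gives the conclusion.
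\end{proof}

\section{Inhibition of spiking by strong noise}
\subsection{The long-run firing rate}
In this section exactly one conductance is noisy, $\sigma$ is large, and constants do not depend on $\sigma$. Fix levels $V_I<v_1<v_2<V_E$, for example 20 and 50 mV, and call a passage of $V$ from $v_1$ to $v_2$ a spike. Upward and downward passages alternate. We may therefore count instead the number $N(T)$ of passages of $w$ within $[0,T]$ from $w_1$ to $w_2$, where $0<w_1<w_2$ are the corresponding levels.

This count is superadditive over adjacent intervals and has mean $O(T)$. By Kingman's ergodic theorem, in the stationary process,
\begin{equation}\label{nu}
\frac{N(T)}{T}\to\nu=\sup_{T>0}\frac{E_\pi[N(T)]}{T}\quad\mbox{almost surely}.
\end{equation}
The convergence is a shift-invariant event, so by Lemma \ref{erg} it holds from every initial state.

\begin{result}\label{rate}
Suppose that exactly one conductance is noisy, and fix all parameters other than its noise amplitude. Then for all large $\sigma$
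\[
\nu\le K\sigma^{-5/6}(\log\sigma)^{-1/6}.
\]
For the standard parameters, with the noise in either the excitation or the inhibition, we also have
\[
\nu\ge c\,\sigma^{-5/6}(\log\sigma)^{-1/6}.
\]
\end{result}

The picture guiding the proof is that $\log w$ is a reflected random motion, as in on-off intermittency (Heagy et al., 1994). Negative $u$ holds $w$ near a negative power of $\sigma$, so a spike requires $\log w$ to climb a distance of order $\log\sigma$. Accordingly we put
\[
\ell=\tfrac14\log\sigma,\qquad r=(\ell/\sigma)^{1/3},
\]
so that
\begin{equation}\label{scales}
r^2e^{\ell}\to0,\qquad r^2e^{4\ell}\to\infty .
\end{equation}
The climb takes a time of order $r^2$. With probability of order $\sqrt r$ it continues into an excursion of mean length of order $\sigma$, during which there are no spikes. Result \ref{rate} says that $\nu$ is of order $1/(\sigma\sqrt r)$.

\subsection{Estimates for the integrated OUP}
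Let $I(t)=\int_0^tu$ and $\phi(s)=\sigma I(r^2s)/\ell$ for $0\le s\le2$. If $u(0)=rv$, then
\[
\phi(s)=v\Theta(s)+\phi_0(s),\qquad \Theta(s)=\int_0^se^{-r^2s'/\tau}ds',
\]
where $\frac12\le\Theta'\le1$. The process $\phi_0$ is centered Gaussian, with
\[
cs^3\le{\rm Var}[\phi_0(s)]\le s^3,\qquad {\rm Var}[\phi_0'(s)]\le s.
\]
As $\sigma\to\infty$ it converges in law to an integrated Wiener process. Consequently each nonempty open set of continuous paths starting at 0 contains $\phi$ with probability at least some $c$, uniformly for $|v|\le1$ and large $\sigma$.

\begin{lemma}\label{iou}
(a) Fix $\delta\in(0,1]$. If $-2<u(0)\le0$ and $0<x\le1$, then with probability at least $cx^{1/6}$ the process $u$ first reaches $-2$ at a time $\rho\le\delta$, and $I\le x$ on $[0,\rho]$.

(b) If $u(0)=0$ and $T_*=\inf\{t:\sigma I(t)-2At\le-\ell/2\}$, then $E[T_*]\ge c\sigma\sqrt r$.

(c) If $u(0)\le-1$, then with probability at least $c/\sigma$ we have $\sigma I(t)\le a_-t/2$ for all $t\ge0$.

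(d) For all $u(0)$ and $z$, the mean number of solutions of $\phi(s)=z$ in $[1,2]$ is at most $K$. The same holds in $[0,1]$ if $|z|\ge1/4$.
\end{lemma}

\begin{proof}
(a) By monotonicity in the initial value we may take $u(0)=0$. We use the estimate
\[
P\Big(\max_{t\le1}\int_0^tW\le x\Big)\ge cx^{1/6},\qquad 0<x\le1,
\]
which is a rescaling of the $T^{-1/4}$ persistence law for the integrated Wiener process (Sinai, 1992; Isozaki and Watanabe, 1994). All covariances between $W$ and its integral are nonnegative. By Slepian's inequality the above event is therefore positively correlated with the event that $W\le1$ on $[0,\delta]$ and $W(\delta)\le-2$. On the intersection, $W$ first reaches $-2$ at a time $\rho\le\delta$, with $|W|\le2$ until then. The Girsanov density of the OUP at that time is
\[
\exp\Big\{-\frac{W(\rho)^2-\rho}{2\tau}-\frac1{2\tau^2}\int_0^\rho W^2\Big\}\ge c .
\]

(b) Apply (a) to $-u$ with $\delta=1$ and $x=r^3/4$. Since $2A<\ell/4$, with probability at least $c\sqrt r$ the process $u$ reaches 2 before $T_*$. Restart it there. The remaining time is at least $T'$, the first positive solution of $\sigma I(t)=2At$, and $u(T')\le2A/\sigma\le1$. Now $I+\tau u=2\tau+\tau W$. If $E[T']$ is finite, optional stopping gives
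\[
\frac{2A}{\sigma}E[T']=E[I(T')]=\tau\big(2-E[u(T')]\big)\ge\tau .
\]
So $E[T']\ge c\sigma$ in any case.

(c) With $\theta=a_-/(\sigma\tau)^2$, the process $\exp\{\theta(\sigma I+\sigma\tau u-a_-t/2)\}$ is a positive martingale which starts at or below $e^{-a_-/(\sigma\tau)}$. At the first positive solution of $\sigma I=a_-t/2$ we have $u\ge0$, so the martingale is then at least 1. Such a solution therefore exists with probability at most $e^{-a_-/(\sigma\tau)}$.

(d) By Rice's formula (Aza\"\i s and Wschebor, 2009), the mean number of solutions is the integral over $s$ of $E[\,|\phi'(s)|\mid\phi(s)=z]$ times the density of $\phi(s)$ at $z$. Put $d=z-v\Theta(s)$. The conditional mean is at most $|v|+\sqrt s+K|d|/s$, so the integrand is at most
\[
K(1+|v|)s^{-3/2}\exp(-cd^2/s^3).
\]
On $[1,2]$ its integral is bounded, as is seen by using $d$ as the variable of integration in the term containing $|v|$.

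Now let $s\le1$ and $|z|\ge1/4$. Where $|d|\ge|z|/2$ we have $|d|\ge1/8$ and $|v|\le6|d|/s$, so the integrand is bounded. Elsewhere $|v|\ge1/8$ and $s_*/2<s<3s_*$, with $s_*=|z/v|$. The same substitution bounds this part by $K\int s_*^{-3/2}\exp(-cx^2/s_*^3)\,dx\le K$.
\end{proof}

\subsection{The upper bound}
Let $y=\log w$, with $y=-\infty$ if $w\le0$. Take $\sigma$ so large that $y_k=\log w_k$ satisfies $|y_k|<\ell/4$ for $k=1,2$. By Equ.~(\ref{w}), $y'=\sigma u-\gamma+Je^{-y}$, whence
\begin{equation}\label{y}
|y'-\sigma u|\le2Ae^\ell\ \mbox{ if } |y|\le\ell,\qquad y'\ge\sigma u-2A\ \mbox{ if } y\ge0 .
\end{equation}
Start the process with $y<-\ell$. We say that a {\it visit} begins when $|y|$ falls to $\ell/2$ and ends when $|y|$ next equals $\ell$. It is {\it high} if it ends at $y=\ell$. Every spike, timed from its last departure from $y_1$, lies within a visit.

\medskip\noindent{\it Given the past, a visit contains on average at most $K$ spikes.} Divide the time after its beginning into windows of length $r^2$, numbered from 0. Define $\phi$ from the start of some window, at which $y=y_0$. By Equs.~(\ref{scales}) and (\ref{y}), during this window and the next, and for as long as the visit lasts, $y$ differs from $y_0+\ell\phi$ by at most $4Ar^2e^\ell=o(1)$.

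The visit can thus survive the window only if $|\phi(1)|\le3$. This has probability at most $1-c$, whatever the initial value of $u$. So the number of windows has bounded mean.

A spike contained in window $k\ge1$ gives a solution in $[1,2]$ of
\[
y_0+\ell\phi(s)=(y_1+y_2)/2,
\]
where $\phi$ and $y_0$ refer to the start of window $k-1$. A spike contained in window 0 gives a solution in $[0,1]$, with $|y_0|=\ell/2$. Distinct spikes give distinct solutions, and at most one spike straddles the end of each window. The claim follows from Lemma \ref{iou}(d).

\medskip\noindent{\it A fixed fraction of visits are high.} A visit which begins at $\ell/2$ follows a high visit. One which begins at $-\ell/2$ has $y'\ge0$ initially, so that $u\ge-2Ae^\ell/\sigma\ge-r$. It is high if $\phi>-1/4$ on $[0,1]$ and $\phi(1)>2$. This event has probability at least $c$ for $v=-1$, and by monotonicity for all $v\ge-1$. Hence, among visits begun by time $T$, the mean total number is at most $K$ times the mean number of high ones.

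\medskip\noindent{\it High visits are rare.} At the end of a high visit $y'\ge0$, so $\sigma u\ge a_--Ae^{-\ell}\ge0$. By Equ.~(\ref{y}), the wait until the next visit is at least the time $T_*$ for an OUP restarted from 0 with the same Wiener increments. By the strong Markov property these successive copies of $T_*$ are independent. The elementary renewal theorem bounds the limiting mean rate of high visits by $1/E[T_*]$.

\medskip
Combining the three steps with Fatou's lemma and Lemma \ref{iou}(b) gives $\nu\le K/(\sigma\sqrt r)$, which is the upper bound in Result \ref{rate}.

\subsection{The lower bound}
Here we need a property of the HH coefficients, which is verified in the Appendix.

\begin{lemma}\label{gates}
For the standard parameters there are $\delta\in(0,1]$ and a neighborhood ${\cal G}$ of the steady state gates at $V_S$ such that $J\ge1$ on ${\cal G}$ and the following holds. If at some time the gates lie in ${\cal G}$ and $w>0$, then $J\ge1$ and $w>0$ for the next $2\delta$ ms, whatever the path of $u$.
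\end{lemma}

Consider the stationary process on the whole time axis. Let $\hat u(t)=u(-t)$ and $\hat I(t)=\int_0^t\hat u$. Given $u(0)$, the processes $u$ and $\hat u$ on $t\ge0$ are independent OUPs. For a constant $T_0$ to be chosen, let ${\cal E}$ be the event that
\begin{enumerate}
\item[(i)] $-r\le u(0)\le0$;
\item[(ii)] $\hat u$ first reaches $-2$ at a time $\rho\le\delta$, and $\sigma\hat I\le\ell$ on $[0,\rho]$;
\item[(iii)] $\hat u\le-1$ on $[\rho,\rho']$, where $\rho'=\rho+T_0$;
\item[(iv)] $\sigma(\hat I(t)-\hat I(\rho'))\le a_-(t-\rho')/2$ for all $t\ge\rho'$.
\end{enumerate}
By the strong Markov property and Lemma \ref{iou}(a) and (c),
\[
P({\cal E})\ge c\,r\cdot r^{1/2}\cdot\sigma^{-1}.
\]

On ${\cal E}$, variation of constants gives
\[
w(t)=\int_{-\infty}^tJ(t')\exp\Big\{\int_{t'}^t(\sigma u-\gamma)\Big\}dt' .
\]
The term from the remote past vanishes by (iv), since by stationarity $w$ is almost surely bounded along some sequence of times tending to $-\infty$. Conditions (ii) to (iv) imply $\sigma\hat I(t)\le\ell+a_-t/2$ for all $t\ge0$. Therefore
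\[
|w(-\rho')|\le2A/a_-,\qquad |w(0)|\le2Ae^\ell/a_- .
\]

On $[-\rho',-\rho]$ we have $|w|'\le-\sigma|w|+A$, so $|w|\le2A/\sigma$ after the first ms. The voltage is thus held near $V_S$. We can choose $T_0>2$, independent of $\sigma$, so that the gates lie in ${\cal G}$ throughout the last ms of this interval. During that ms, $w'\ge1$ whenever $w\le0$, and hence $w(-\rho)>0$. By Lemma \ref{gates}, $J\ge1$ and $w>0$ on $[0,\delta]$, which contains $[0,2r^2]$.

Given ${\cal E}$, with probability at least $c$ the forward path satisfies
\[
\phi(1)<-2,\qquad \phi(1)<\min_{[0,1]}\phi+1,\qquad \phi(2)>\max_{[0,1]}\phi+4 .
\]
Variation of constants from time 0 then gives
\[
w(r^2)\le w(0)e^{-2\ell}+Ar^2e^\ell,\qquad w(2r^2)\ge r^2e^{4\ell-2Ar^2}.
\]
By Equ.~(\ref{scales}), the first bound tends to 0 and the second to infinity, so $N(2r^2)\ge1$. Equ.~(\ref{nu}) now yields
\[
\nu\ge\frac{cP({\cal E})}{2r^2}\ge\frac{c}{\sigma\sqrt r},
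\]
which completes the proof of Result \ref{rate}. \qed

\section{The tails and moments of the voltage}
\subsection{Two exponents}
The noise amplitudes are now fixed, and one or both conductances may be noisy. Let $s=\pm$ denote a side of the voltage axis. We call it {\it closed} if there is only one noise and $\pi(s(V-V_S)>0)=0$, and {\it open} otherwise. In particular both sides are open when both conductances are noisy. Define $\kappa_\pm=a_\pm/D$, that is,
\[
\kappa_-=\frac{2C(g_L+\bar g_e+\bar g_i)}{\sigma_e^2\tau_e^2+\sigma_i^2\tau_i^2},\qquad
\kappa_+=\frac{2C(\bar g_K+g_L+\bar g_e+\bar g_i)}{\sigma_e^2\tau_e^2+\sigma_i^2\tau_i^2}.
\]

\begin{result}\label{tails}
Let $M_p(t)=E_x[\max(sV(t),0)^p]$, where $x$ is any initial state. If $0<p<\kappa_s$, then $M_p(t)$ converges to its stationary value, which is finite. If side $s$ is open, there is a constant $0<c_s<\infty$ such that
\[
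\pi(sV>v)\sim c_sv^{-\kappa_s}\quad\mbox{as }v\to\infty,
\]
and as $t\to\infty$,
\[
M_{\kappa_s}(t)\sim a_s\kappa_sc_s\,t,\qquad M_p(t)\sim B_{s,p}(x)e^{Dp(p-\kappa_s)t}\quad\mbox{for }p>\kappa_s,
\]
where $0<B_{s,p}(x)<\infty$.
\end{result}

\begin{result}\label{sides}
With inhibitory noise alone the positive side is open, and the negative side is open if and only if
\begin{equation}\label{ahp}
\bar g_K(V_I-V_K)>g_L(V_L-V_I)+\bar g_e(V_E-V_I).
\end{equation}
With excitatory noise alone the negative side is open. For the standard parameters with $\bar g_i\le10$, so is the positive side.
\end{result}

It follows that when the negative side is open, ${\rm Var}[V(t)]$ remains bounded if and only if
\begin{equation}\label{var}
\sigma_e^2\tau_e^2+\sigma_i^2\tau_i^2<C(g_L+\bar g_e+\bar g_i).
\end{equation}
Indeed, Equ.~(\ref{var}) says that $2<\kappa_-$, and $\kappa_-<\kappa_+$. If it fails, $V$ has no second moment under $\pi$. Fatou's lemma, applied to the squared difference of two independent copies, then shows that ${\rm Var}[V(t)]\to\infty$.

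\subsection{Differential inequalities for the moments}
Fix a side and drop the subscript $s$. Let $\Lambda(p)=Dp(p-\kappa)$ and $R=1+\max(sV,0)$. The symbol $\omega$ stands for any function of the form $Ke^{K|\xi|}$. Its mean is bounded in time, uniformly for bounded $\xi(0)$.

The distance of the gates from their limiting values is measured by $q=n+m$ if $s=-$, and by $q=(1-n)+h$ if $s=+$. With $\lambda=0.04$,
\begin{equation}\label{q}
|\gamma-a|\le Kq,\qquad \frac{dq}{dt}\le-\lambda q+\frac K{|V|}\qquad\mbox{when }sV>0 .
\end{equation}
For $V<0$ this holds because $\beta_n,\beta_m\ge\lambda$ while $\alpha_n,\alpha_m$ decay exponentially. For $V>0$ it holds because $\alpha_n,\beta_h\ge\lambda$ while $\beta_n,\alpha_h$ decay exponentially.

Let $\chi$ be smooth and nondecreasing, equal to 0 below 1 and to 1 above 2. Put
\[
f_p=\chi(sV)(sV)^p,\qquad F_p=e^{-p\eta}f_p .
\]
The weight $e^{-p\eta}$ is the one used by Majda and Tong (2019) in the linear case. By Equ.~(\ref{lin}),
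\begin{equation}\label{fp}
\frac{df_p}{dt}=-p(a+\zeta)f_p+\psi_p,\qquad \cL F_p=\Lambda(p)F_p+e^{-p\eta}\psi_p ,
\end{equation}
where $\psi_p$ is entire in $p$ and, locally uniformly in $p$,
\[
|\psi_p-p(a-\gamma)f_p|\le\omega R^{{\rm Re}\,p-1}.
\]
For real $p>0$, choose $k$ so that $p|\gamma-a|\le k\lambda q$. Equs.~(\ref{q}) and (\ref{fp}) give
\begin{align}
\cL(e^{kq}F_p)&\le\Lambda(p)e^{kq}F_p+\omega R^{p-1},\label{i1}\\
\cL(qe^{kq}F_p)&\le(\Lambda(p)-\lambda)qe^{kq}F_p+\omega R^{p-1},\label{i2}\\
\cL(e^{-kq}F_p)&\ge\Lambda(p)e^{-kq}F_p-\omega R^{p-1}.\label{i3}
\end{align}
Also, given $\omega$, $\epsilon>0$, real $p$ and $p'>\max(p,0)$, there is an $\omega'$ of the same form such that
\begin{equation}\label{abs}
\omega R^p\le\epsilon F_{p'}+\omega' ,
\end{equation}
since the first term on the right suffices unless $R\le Ke^{K|\xi|}$.

\begin{lemma}\label{mom}
Let $p>0$.

(a) If $\theta\ge0$ and $\theta>\Lambda(p)$, then $E_x[F_p(t)]\le K(1+F_p(0))e^{\theta t}$, uniformly over initial states with bounded $\xi$.

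(b) Let $e_p(t)$ be the mean at time $t$ of $\omega\,(qR^p+R^{p-1})$. There is a $\delta_0>0$ such that $e_p$ is bounded if $p<\kappa+\delta_0$. If $p>\kappa$, then $e_p(t)=O(e^{\theta t})$ for some $\theta<\Lambda(p)$.

(c) If the side is open and $p>\kappa$, then $\liminf_{t\to\infty}e^{-\Lambda(p)t}E_x[F_p(t)]>0$ for every $x$.
\end{lemma}

\begin{proof}
(a) By Equs.~(\ref{i1}) and (\ref{abs}), $H=e^{kq}F_p$ satisfies $\cL H\le(\Lambda(p)+\epsilon)H+\omega$. Take $\epsilon<\theta-\Lambda(p)$, integrate, and use $0\le q\le2$.

(b) Take $p'>p$ and $p''>\max(p'-1,0)$. By Equ.~(\ref{abs}),
\[
\omega qR^p\le qF_{p'}+\omega',\qquad \omega R^{p'-1}\le F_{p''}+\omega' .
\]
Integrating Equ.~(\ref{i2}) for $p'$ and using (a) for $p''$ gives $e_p(t)=O(e^{\theta t})$ for every $\theta\ge0$ exceeding both $\Lambda(p')-\lambda$ and $\Lambda(p'')$. Choose $\delta_0<1$ with $\Lambda(\kappa+\delta_0)<\lambda$. Both claims follow on taking $p'$ and $p''$ near their lower limits.

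(c) Take $\max(p-1,0)<p''<p$. If $|\xi(0)|<1$, then Equs.~(\ref{i3}) and (\ref{abs}) and part (a) give, for all $t$,
\[
e^{-\Lambda(p)t}E_x[F_p(t)]\ge e^{-2k}F_p(0)-K(1+F_{p''}(0)).
\]
The right side exceeds 1 on the set $O=\{sV>v_0,\ |\xi|<1\}$ if $v_0$ is large. With two noises, $O$ can be reached by clamping from every state. With one noise it can be reached from every state with $s(V-V_S)>0$. As the side is open, $\pi(O)>0$ in both cases. Lemma \ref{erg} and the Markov property extend the conclusion to every $x$.
\end{proof}

By Equ.~(\ref{abs}) and Lemma \ref{mom}(a), $E_x[\omega R^p]$ is bounded in time for every $p<\kappa$. The resulting uniform integrability and Lemma \ref{erg} prove the first assertion of Result \ref{tails}. By Fatou's lemma, $\omega R^p$ is $\pi$-integrable for $p<\kappa$, and $\omega|\psi_p|$ is $\pi$-integrable for $0<{\rm Re}\,p<\kappa+\delta_0$, locally uniformly in $p$.

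\subsection{The tails}
We use the Mellin transform of the stationary law. The device for showing that its pole does not cancel is borrowed from work on affine recursions (Buraczewski et al., 2009).

Let $\Phi_p(t,\xi)$ be the mean of $\exp\{-p\int_0^t(a+\zeta)\}$ when the OUPs start at $\xi$. The exponent is Gaussian, so $\Phi_p$ is the exponential of
\[
-pat-\frac pC\sum_j\tau_j\xi_j(1-e^{-t/\tau_j})+\frac{p^2}{2C^2}\sum_j\sigma_j^2\tau_j^2\int_0^t(1-e^{-t'/\tau_j})^2dt' .
\]
With $D_0=3\sum_j\sigma_j^2\tau_j^3/(4C^2)$ and $\tau_*=\max(\tau_e,\tau_i)$, it follows that
\begin{equation}\label{Phi}
\Phi_p(t,\xi)=e^{\Lambda(p)t}\big[e^{-p\eta-D_0p^2}+O(\omega e^{-t/\tau_*})\big],
\end{equation}
locally uniformly in complex $p$. Solving the first equation in (\ref{fp}) and using the Markov property,
\begin{equation}\label{duh}
E_x[f_p(t)]=\Phi_p(t,\xi(0))f_p(0)+\int_0^tE_x\big[\Phi_p(t-t',\xi(t'))\psi_p(t')\big]dt' .
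\end{equation}

Note that ${\rm Re}\,\Lambda(p)\le\Lambda({\rm Re}\,p)$. For $0<{\rm Re}\,p<\kappa$ we may average Equ.~(\ref{duh}) over $\pi$ and let $t\to\infty$, to obtain
\[
E_\pi[f_p]=\int_0^\infty E_\pi[\Phi_p(t,\xi)\psi_p]\,dt=\frac{Q(p)}{Dp(\kappa-p)}+Q_1(p),
\]
where $Q(p)=e^{-D_0p^2}E_\pi[e^{-p\eta}\psi_p]$ and $Q_1$ comes from the error term in Equ.~(\ref{Phi}). Choose $0<\delta_1\le\delta_0$ with $\Lambda(\kappa+\delta_1)<1/\tau_*$. Both $Q$ and $Q_1$ are then analytic in $0<{\rm Re}\,p<\kappa+\delta_1$.

Suppose that the side is open and $Q(\kappa)=0$. Then $E_\pi[f_p]$ continues analytically to this whole strip. By Landau's theorem, the Mellin transform of a positive measure on $[1,\infty)$ is singular at its abscissa of convergence. So $E_\pi[f_p]$ is finite for $p<\kappa+\delta_1$, and by H\"older's inequality $E_\pi[F_p]$ is finite for some $p>\kappa$. But $E_\pi[F_p]=\int E_x[F_p(t)]\,\pi(dx)$ for all $t$, and this tends to infinity by Lemma \ref{mom}(c) and Fatou's lemma. Hence $Q(\kappa)\ne0$. Since $f_p\ge0$ for real $p$, we have $Q(\kappa)>0$.

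The Wiener-Ikehara theorem (Korevaar, 2004) states the following. Let $Y\ge0$ be nondecreasing, and suppose that $\int_0^\infty e^{-zy}dY(y)$ converges for ${\rm Re}\,z>1$ and that its difference from $B/(z-1)$ extends continuously to ${\rm Re}\,z=1$. Then $e^{-y}Y(y)\to B$. We apply it to
\[
Y(y)=E_\pi[(sV)^{\kappa+1};\ 1<sV\le e^y],
\]
whose transform differs from $E_\pi[f_{\kappa+1-z}]$ by an entire function. As $D\kappa=a$, we have $B=Q(\kappa)/a$. Integration by parts now gives
\[
\pi(sV>e^y)=\int_y^\infty e^{-(\kappa+1)y'}dY(y')\sim\frac{Q(\kappa)}{a\kappa}e^{-\kappa y}.
\]
This is the tail in Result \ref{tails}, with $c_s=Q(\kappa)/(a\kappa)$.

\subsection{Growth of the moments}
The difference between $M_p(t)$ and $E_x[f_p(t)]$ is bounded. For $p=\kappa$, Equs.~(\ref{Phi}) and (\ref{duh}) and Lemma \ref{mom}(b) give
\[
E_x[f_\kappa(t)]=e^{-D_0\kappa^2}\int_0^tE_x[e^{-\kappa\eta(t')}\psi_\kappa(t')]\,dt'+O(1).
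\]
Lemma \ref{mom}(b), with $p$ slightly above $\kappa$, bounds a moment of order greater than 1 of $e^{-\kappa\eta}\psi_\kappa$. The integrand therefore converges to its stationary value, and $M_\kappa(t)\sim Q(\kappa)t=a\kappa c_st$.

For $p>\kappa$, the same formulas and dominated convergence give
\[
e^{-\Lambda(p)t}E_x[f_p(t)]\to e^{-D_0p^2}\Big\{F_p(0)+\int_0^\infty e^{-\Lambda(p)t'}E_x[e^{-p\eta(t')}\psi_p(t')]\,dt'\Big\}.
\]
By the second equation in (\ref{fp}), the quantity in braces is the limit of $e^{-\Lambda(p)t}E_x[F_p(t)]$. This is positive by Lemma \ref{mom}(c), which completes the proof of Result \ref{tails}. \qed

\subsection{Open and closed sides}
With one noise, the side $w>0$ is open because $\pi$ gives positive probability to every neighborhood of $x^*$.

For inhibitory noise, Equ.~(\ref{ahp}) says that $J(1,1,0)<0$. If it holds, a clamp at a very positive voltage followed by a fast ramp leads into $w<0$, so the negative side is open. If it fails, then for all values of the gates
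\[
J\ge\min\{J(0,0,1),J(1,1,0)\}\ge0.
\]
By Equ.~(\ref{w}) the set $w\ge0$ is then invariant, and by Lemma \ref{erg} it carries $\pi$.

For excitatory noise and the standard parameters, bring the gates near $(0,0,1)$ and then clamp just below 80 mV for 0.5 ms. At that voltage $\alpha_m>5.5$, $\beta_m<0.05$, $\alpha_n<0.71$ and $\beta_h<1$, so we arrive at $m>0.9$, $h>0.6$ and $n<0.3$. For $\bar g_i\le10$,
\[
J=21+90\bar g_i+3312n^4-4200m^3h<948-1837<0,
\]
and $V_E$ can be crossed. This proves Result \ref{sides}. \qed

\subsection{Input parameters of Tuckwell and Ditlevsen (2016)}
The table gives the exponents for five examples in TD. Where the time constants are not stated we take $\tau_e=2$ and $\tau_i=6$ ms, the values used elsewhere in that paper. Both sides are open in every case.

\begin{center}
\begin{tabular}{lcccccc}
\hline
Figure of TD&$\bar g_e$&$\bar g_i$&$\sigma_e$&$\sigma_i$&$\kappa_-$&$\kappa_+$\\
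\hline
1D&0.1&0&0.05&0&80&7280\\
5, largest noise&0.179&0.1125&0&0.1&3.29&203\\
7&3&1&0.0003&0.0002&$4.8\times10^6$&$4.5\times10^7$\\
11&0.012&0.057&0.003&0.0066&36.5&1532\\
12B&0.12&0.57&0.03&0.066&3.05&18.0\\
\hline
\end{tabular}
\end{center}

The last two rows use the pyramidal cell values $C=0.34636$, $g_L=0.01559$ and $\bar g_K=3.4636$. In the second and last rows the stationary fourth moment is already infinite.

For the second row, the variance diverges once $\sigma_i$ reaches about 0.128, and Equ.~(\ref{ahp}) holds when $V_I$ exceeds about $-11.37$ mV. Lowering $V_I$ from $-10$ to $-12$ mV would remove the negative tail and raise the tail exponent of $|V|$ from 3.29 to 203.

\section{Discussion and conclusions}
With unrestricted OUP conductances and noise in one input, the recovery of firing after the minimum found by TD does not continue indefinitely. For the standard parameters the long-run rate falls like $\sigma^{-5/6}(\log\sigma)^{-1/6}$, whether the noise is excitatory or inhibitory. The upper bound uses only the bounds on $\gamma$ and $J$, whereas the lower bound uses the gating kinetics.

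Result \ref{rate} concerns threshold passages, with the observation time taken to infinity first. It does not describe trials of fixed length. The passages constructed in the lower bound are much briefer than action potentials, but the upper bound applies to any stricter definition of a spike. We have not determined the rate when both conductances are strongly noisy.

The two tail exponents differ because the potassium channels are open during large positive excursions and closed during large negative ones. For the same reason $\bar g_K$ is absent from Equ.~(\ref{var}). With inhibitory noise alone, it is in fact the potassium current that gives access to the heavier tail. When that tail is present and Equ.~(\ref{var}) fails, no bounded solution of the moment equations can approximate the variance uniformly in time. We have not estimated the constants $c_\pm$, so the results do not say how long a simulation must run before the tails are seen.

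Both effects arise from negative conductances and are properties of the model rather than of real cells. If the conductances are truncated at zero and $\mu=0$, a voltage which starts between the extreme reversal potentials stays between them. For the untruncated model, $\kappa_-$ provides a simple check on a proposed set of parameters.

\section{Appendix: HH parameters, coefficients and the current at the reversal potential}
\subsection*{Coefficients and standard parameters}
With $\varphi(x)=x/(1-e^{-x})$, the coefficients are
\begin{align*}
\alpha_n&=\tfrac1{10}\varphi\big(\tfrac{V-10}{10}\big),&\alpha_m&=\varphi\big(\tfrac{V-25}{10}\big),&\alpha_h&=0.07e^{-V/20},\\
\beta_n&=\tfrac18e^{-V/80},&\beta_m&=4e^{-V/18},&\beta_h&=1/(1+e^{(30-V)/10}).
\end{align*}
The standard parameters are $C=1$, $\bar g_K=36$, $\bar g_{Na}=120$, $g_L=0.3$, $V_K=-12$, $V_{Na}=115$, $V_L=10$, $V_E=80$, $V_I=-10$ and $\mu=0$.

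\subsection*{Proof of Lemma \ref{gates}}
Take $2\delta=10^{-3}$. It suffices to show that, starting in ${\cal G}$, we have $J\ge1$ up to time $2\delta$ for as long as $w\ge0$. Equ.~(\ref{w}) then prevents $w$ from reaching 0. The bound $J\ge1$ on ${\cal G}$ also shows that there is no equilibrium at $V_S$.

\medskip\noindent{\it Inhibitory noise.} Here $J\ge6-72n^4+15000m^3h$. The steady state at $-10$ mV has $n\approx0.181$ and $h\approx0.865$, so we take ${\cal G}=\{n-m<0.2,\ h>0.8\}$.

Since $1/\varphi(x)=\int_0^1e^{-xs}ds$, we have $\alpha_n\le0.1e^{3/2}\alpha_m<\alpha_m$. For $V\ge-10$ we also have $\beta_m<7$. Hence $(n-m)'\le7$ whenever $n\ge m$, and always $h'\ge-1$. Up to time $2\delta$, therefore, $n-m<0.3$ and $h>0.79$. If $n\le1/2$, then $J\ge6-4.5>1$. If $n>1/2$, then $m>0.2$ and $J>6-72+94>1$.

\medskip\noindent{\it Excitatory noise.} Here $J\ge21+3312n^4-4200m^3h$. The steady state at 80 mV has $n\approx0.938$, $m\approx0.992$ and $h\approx0.0013$, so we take ${\cal G}=\{m-n<0.06,\ mh<0.03\}$.

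For $V\le80$ we have $\alpha_m<6$, $\beta_n<\beta_m$ and $\alpha_h<0.03\beta_m$. It is enough to check these at $V=80$, because $\alpha_m$, $\beta_n/\beta_m$ and $\alpha_h/\beta_m$ are increasing. Hence $(m-n)'\le6$ whenever $m\ge n$, and $(mh)'\le6$ whenever $mh\ge0.03$. Up to time $2\delta$, therefore, $m<n+0.07$ and $mh<0.04$. It follows that
\[
4200m^3h\le168m^2\le336n^2+1.7,
\]
and so $J\ge19.3+3312n^4-336n^2>1$. \qed

\section*{References}
\nh Alsmeyer, G., Brofferio, S., Buraczewski, D., 2023. Asymptotically linear iterated function systems on the real line. Ann. Appl. Probab. 33, 161-199. arXiv:2102.02299.

\nh Aza\"\i s, J.-M., Wschebor, M., 2009. Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

\nh Buraczewski, D., Damek, E., Guivarc'h, Y., Hulanicki, A., Urban, R., 2009. Tail-homogeneity of stationary measures for some multidimensional stochastic recursions. Probab. Theory Relat. Fields 145, 385-420.

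\nh Destexhe, A., Rudolph, M., Fellous, J.-M., Sejnowski, T.J., 2001. Fluctuating synaptic conductances recreate in vivo-like activity in neocortical neurons. Neuroscience 107, 13-24.

\nh Goldie, C.M., 1991. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1, 126-166.

\nh Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI, pp 109-117. Birkh\"auser, Basel.

\nh Heagy, J.F., Platt, N., Hammel, S.M., 1994. Characterization of on-off intermittency. Phys. Rev. E 49, 1140-1150.

\nh Hodgkin, A.L., Huxley, A.F., 1952. A quantitative description of membrane current and its application to conduction and excitation in nerve. J. Physiol. 117, 500-544.

\nh H\"opfner, R., L\"ocherbach, E., Thieullen, M., 2016. Ergodicity for a stochastic Hodgkin-Huxley model driven by Ornstein-Uhlenbeck type input. Ann. Inst. H. Poincar\'e Probab. Statist. 52, 483-501. arXiv:1311.3458.

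\nh Ichihara, K., Kunita, H., 1974. A classification of the second order degenerate elliptic operators and its probabilistic characterization. Z. Wahrsch. Verw. Gebiete 30, 235-254.

\nh Isozaki, Y., Watanabe, S., 1994. An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. Proc. Japan Acad. Ser. A 70, 271-276.

\nh Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 207-248.

\nh Korevaar, J., 2004. Tauberian Theory: A Century of Developments. Springer, Berlin.

\nh Lindner, B., Longtin, A., 2006. Comment on ``Characterization of subthreshold voltage fluctuations in neuronal membranes,'' by M. Rudolph and A. Destexhe. Neural Computation 18, 1896-1931. arXiv:q-bio/0501038.

\nh Majda, A.J., Tong, X.T., 2019. Simple nonlinear models with rigorous extreme events and heavy tails. Nonlinearity 32, 1641-1674. arXiv:1805.05615.

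\nh Sinai, Ya.G., 1992. Distribution of some functionals of the integral of a random walk. Theor. Math. Phys. 90, 219-241.

\nh Tuckwell, H.C., Ditlevsen, S., 2016. The space-clamped Hodgkin-Huxley system with random synaptic input: inhibition of spiking by weak noise and analysis with moment equations. arXiv:1604.04796.

\nh Tuckwell, H.C., Jost, J., Gutkin, B.S., 2009. Inhibition and modulation of rhythmic neuronal spiking by noise. Phys. Rev. E 80, 031907.

\end{document}
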